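# A short proof of the minimax frontier for low-order network interference under Bernoulli assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ units are treated independently with probability $p\in(0,1)$ and that the interference graph is known, with in- and out-degree at most $d$. Each potential outcome is a polynomial of degree at most $\beta$ in the neighbors' assignments, bounded by $B$ either in coefficient mass or uniformly. CausalSmith [2026] proved that, for fixed $(\beta,p)$, the minimax mean squared error for the all-treated-versus-all-control effect has order

$$B^2\min\{1,\,dA_d/n\}$$

on both classes, and that the clipped SNIPE estimator attains it. Here $A_d$ is the second moment of the SNIPE score on $d$ coordinates.

This paper gives a short proof in which every probability space is finite. The lower bound rounds the normalized score to a random $\pm1$-valued polynomial. Each block of units then reveals a single sign, and one Cauchy–Schwarz step with an explicit likelihood ratio finishes the argument. A variant also identifies the leading constant: for fixed $(\beta,p)$, both minimax risks are $(1+o(1))B^2dA_d/n$ as $dA_d/n\to0$.

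## 1 Introduction

How accurately can a unit-randomized experiment estimate the effect of treating everyone when units interfere? For known bounded-degree graphs and bounded low-order polynomial outcomes, the main result of CausalSmith [2026, Theorems 1 and 2] answers this question. With the interaction order $\beta$ and the assignment probability $p$ fixed,

$$R^\star_{\ell_1}\asymp_{\beta,p}R^\star_\infty\asymp_{\beta,p}B^2\min\Big\{1,\frac{dA_d}{n}\Big\},\qquad dA_d\asymp_{\beta,p}d\binom{d}{k_\star}.$$

The two risks refer to the coefficient-mass and bounded-outcome classes, and $k_\star$ is the highest order contributing to $A_d$.

The harder half is the lower bound. The original proof gives each complete block a continuous random baseline and shifts it along the normalized score. Because outcomes are bounded, it uses a compactly supported cosine-squared density. It estimates the affinity between translates of that density, tensorizes the Hellinger distance, passes to total variation, and applies Le Cam's testing bound.

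The proof here keeps the possible outcome values fixed and changes their probabilities. It rests on two observations.

1. A polynomial of coefficient mass at most one is the mean of a random $\pm1$-valued polynomial of no larger degree and mass at most three. The likelihood ratio between such outcomes and fair random constants is a product whose second moment can be read off.
2. Rounding makes the estimand random, which would normally call for a concentration argument. Under constant outcomes, however, the estimand is exactly zero. Only its mean under the other prior is then needed.

These observations replace all the analytic steps listed above. The remaining assertions are also proved directly. For example, the exact worst-case risk of SNIPE, originally obtained through a separate theorem on local linear estimators, follows by evaluating the estimator on constant outcomes.

Section 2 discusses earlier work, Section 3 gives the model, Section 4 states the results, and Section 5 comments on the method. Appendix A proves two short lemmas, Appendix B checks coverage of the original statements, and Appendix C proves the theorems.

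## 2 Related work

The SNIPE estimator and its unbiasedness are due to Cortez-Rodriguez et al. [2023]. They also give a variance bound and, under restrictions on $p$ and $\beta$, a lower bound of order $1/(np^\beta)$. Eichhorn et al. [2024] extend the estimator to general designs, and Harshaw et al. [2022] develop the Riesz-representer view of its weights.

The closest work is CausalSmith [2026], which contains the only earlier proof of the matched frontier known to us. We retain three of its ingredients: the complete-block graph, the normalized score as the perturbation direction, and the orthogonal-expansion argument for the upper bound.

Priors on potential-outcome schedules also underlie the design-based lower bounds of Kandiros et al. [2026] and Karwa and Airoldi [2026], who study arbitrary neighborhood interference and exposure mappings. Without interference, Sudijono et al. [2026] determine the minimax risk for binary outcomes to second order. Sandoval et al. [2026] transfer sampling-model lower bounds to finite populations, with a correction for the fluctuation of the estimand. A similar correction appears in the proof of Theorem 2, but Theorem 1 needs none.

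The general tools are classical. Representing a point of a convex hull as an expectation is the starting point of Maurey's empirical method [Pisier, 1981]. The Cauchy–Schwarz comparison goes back to Hammersley [1950] and Chapman and Robbins [1951]. The form used here is a simple instance of the constrained-risk argument of Brown and Low [1996] and its two-prior version by Cai and Low [2011]. Theorem 2 uses the information inequality in the manner of Hodges and Lehmann [1951]. Our contribution is the finite priors that make these tools apply directly to the low-order model.

## 3 Setup and assumptions

Fix an integer $\beta\ge1$ and $p\in(0,1)$, and put $v=p(1-p)$. Let $n\ge1$, $0\le d\le n$ and $B\ge0$, and write $[n]=\{1,\dots,n\}$.

Let $z^S=\prod_{j\in S}z_j$. The *coefficient mass* and the *contrast* of a polynomial $f=\sum_Sf_Sz^S$ on the binary cube are

$$\|f\|_1=\sum_S|f_S|,\qquad L(f)=f(\mathbf 1)-f(\mathbf 0)=\sum_{S\ne\varnothing}f_S.$$

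Both $|f(z)|$ and $|L(f)|$ are at most $\|f\|_1$. Let $\mathcal P(N)$ be the span of the $z^S$ with $S\subseteq N$ and $|S|\le\beta$.

**Assumption 1** (Bernoulli assignment). The assignments $Z_1,\dots,Z_n$ are independent Bernoulli$(p)$ variables.

**Assumption 2** (Bounded degree). The graph $G$ is given by neighborhoods $N_i\subseteq[n]$, with loops allowed. Each $N_i$ has at most $d$ elements, and each unit lies in at most $d$ of the $N_i$.

**Assumption 3** (Low-order outcomes). The potential outcome of unit $i$ is a fixed polynomial $Y_i\in\mathcal P(N_i)$.

**Definition 1** (Classes and risks). Among models $(G,Y)$ satisfying Assumptions 2 and 3, the class $\mathcal M_{\ell_1}$ requires $\|Y_i\|_1\le B$ for all $i$. The class $\mathcal M_\infty$ requires $\max_z|Y_i(z)|\le B$ for all $i$. The estimand is

$$\tau=\frac1n\sum_{i=1}^nL(Y_i).$$

An estimator $T$ is any measurable function of $G$, $Z$ and $(Y_i(Z))_{i\le n}$. The minimax risks $R^\star_{\ell_1}$ and $R^\star_\infty$ are $\inf_T\sup\mathbb E(T-\tau)^2$, with the supremum over the respective class.

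**Definition 2** (Score, energy and exposed order). Let $\Delta_r=(1-p)^r-(-p)^r$ and $\phi_S(z)=\prod_{j\in S}(z_j-p)$. Set

$$g_N=\sum_{\substack{S\subseteq N\\1\le|S|\le\beta}}\frac{\Delta_{|S|}}{v^{|S|}}\,\phi_S,\qquad A_d=\sum_{r=1}^{\min\{\beta,d\}}\binom dr\frac{\Delta_r^2}{v^r}.$$

The energy $A_d$ is nondecreasing in $d$. For $d\ge1$, let $k_\star$ be the largest $r\le\min\{\beta,d\}$ with $\Delta_r\ne0$. For $d=0$, let $k_\star=0$. Finally, put

$$\kappa=\min\{2^{-r}|\Delta_r|:\ 1\le r\le\beta,\ \Delta_r\ne0\}.$$

Since $\Delta_1=1$, these quantities are well defined and $0<\kappa\le1/2$. The constant $\kappa$ depends only on $(\beta,p)$.

**Definition 3** (SNIPE). The unprojected estimator is

$$\widehat\tau=\frac1n\sum_{i=1}^nY_i(Z)\,g_{N_i}(Z).$$

Its projection onto $[-a,a]$ is denoted by $\widehat\tau_a$.

**Definition 4** (Block graph). For $d\ge1$, let $m=\lfloor n/d\rfloor$ and $\rho=md/n$. Choose disjoint blocks $V_1,\dots,V_m$ of size $d$. Set $N_i=V_b$ for $i\in V_b$, and $N_i=\varnothing$ for the remaining units. Write $z_{(b)}\in\{0,1\}^d$ for the restriction of $z$ to $V_b$. Since $md\le n<(m+1)d\le2md$, we have $1/2\le\rho\le1$.

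## 4 Main results

The first theorem is the frontier of CausalSmith [2026], with explicit constants.

**Theorem 1** (Degree frontier). *Let $\beta\ge1$, $p\in(0,1)$, $n\ge1$, $0\le d\le n$ and $B\ge0$, and adopt Assumptions 1–3. Put*

$$x=\frac{dA_d}{n},\qquad y=\frac dn\binom d{k_\star}.$$

1. **(Classes.)** *$\mathcal M_{\ell_1}\subseteq\mathcal M_\infty$, and the inclusion is strict if $B>0$ and $d\ge1$.*

2. **(Lower bound.)**
$$R^\star_\infty\ge R^\star_{\ell_1}\ge\frac{B^2}{256}\min\{\kappa^2,x\}.$$

3. **(Upper bounds.)** *On both classes, $\widehat\tau$ is unbiased and has risk at most $B^2x$. The risk of $\widehat\tau_B$ on $\mathcal M_{\ell_1}$ is at most $B^2\min\{4,x\}$. The risk of $\widehat\tau_{2B}$ on $\mathcal M_\infty$ is at most $B^2\min\{16,x\}$.*

4. **(Exact SNIPE risk.)** *If $d\ge1$ and $d\mid n$, the worst-case risk of $\widehat\tau$ equals $B^2A_d/m=B^2x$. This holds on either class, both globally and on the fixed block graph.*

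5. **(Binomial scale.)** *$\kappa^2y\le x\le(1+1/v)^\beta y$.*

*In particular, let $c=\kappa^2/256$ and $C=\max\{16,(1+1/v)^\beta\}$. Both minimax risks, and the worst-case risks of the clipped estimators on their respective classes, lie between $cB^2\min\{1,x\}$ and $CB^2\min\{1,x\}$. The same holds with $y$ in place of $x$.*

Exact leading constants over all estimators are listed as open in CausalSmith [2026, Section 5.1]. A variant of the finite prior determines them when the risk scale vanishes. This addition is not used in the proof of Theorem 1.

**Theorem 2** (Leading constant). *Fix $\beta\ge1$ and $p\in(0,1)$, and adopt Assumptions 1–3. Along any sequence with $1\le d\le n$, $B>0$ and $dA_d/n\to0$,*

$$\frac{R^\star_{\ell_1}}{B^2dA_d/n}\to1\qquad\text{and}\qquad\frac{R^\star_\infty}{B^2dA_d/n}\to1.$$

In this regime, unprojected SNIPE is therefore asymptotically minimax among all estimators, including biased and nonlinear ones.

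## 5 Discussion and extensions

The case $\beta=1$, $p=1/2$ illustrates the mechanism. Here $A_d=4d$. Under the first prior, each block reports a fixed random sign, so the effect is zero. The second prior can be chosen so that, with probability $q$, a block instead reports the $\pm1$-coded assignment of one uniformly chosen member. The mean effect is then of order $Bq$.

The analyst does not know which member is copied. Given the assignments, the reported sign typically has bias of order $q/\sqrt d$. Detecting this from about $n/d$ blocks requires $q^2$ of order $d^2/n$, which gives the rate $B^2\min\{1,d^2/n\}$. Lemma 2 supplies a corresponding prior for every $\beta$ and $p$.

The proof also shows that the full rate is already present when all block outcomes take just the two values $\pm B/3$. Whenever $dA_d/n\le\kappa^2$, the upper and lower bounds differ by the numerical factor $256$, for every $\beta$ and $p$.

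### 5.1 Limitations and future work

The results concern known graphs, exact polynomial outcomes and a common assignment probability, with the worst case taken over graphs. The constant $\kappa$ can be small when $p$ is close to, but different from, $1/2$. Theorem 2 does not give the leading constant when $dA_d/n$ stays away from zero. The characterization of optimal local linear weights in CausalSmith [2026, Theorem 3] is a separate result that is neither used nor reproved here.

# Appendices

## A Proofs and auxiliary lemmas

Independence of the assignments gives

$$\mathbb E[\phi_S\phi_{S'}]=v^{|S|}\mathbf 1\{S=S'\}.\tag{1}$$

Substituting $z_j=(z_j-p)+p$ shows that the $\phi_S$ with $S\subseteq N$ span all functions of $(z_j)_{j\in N}$. Those with $|S|\le\beta$ span $\mathcal P(N)$.

**Lemma 1** (Score identities).

*(a) $\mathbb E[g_Nf]=L(f)$ for all $f\in\mathcal P(N)$. In particular, $\mathbb Eg_N=0$ and $\mathbb Eg_N^2=L(g_N)=A_{|N|}$.*

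*(b) $\kappa\|g_N\|_1\le A_{|N|}$.*

*Proof.* (a) For $S\subseteq N$ with $|S|\le\beta$, equation (1) gives $\mathbb E[g_N\phi_S]=\Delta_{|S|}=L(\phi_S)$, where $\Delta_0=0$. Extend by linearity, and take $f=1$ and $f=g_N$.

(b) We have $\|\phi_S\|_1=(1+p)^{|S|}\le2^{|S|}$, and $\kappa2^r|\Delta_r|\le\Delta_r^2$ for $1\le r\le\beta$. Hence

$$\kappa\|g_N\|_1\le\sum_{r=1}^{\beta}\binom{|N|}r\frac{\kappa2^r|\Delta_r|}{v^r}\le A_{|N|}.\qquad\square$$

Now consider the finite family

$$\mathcal F=\{\pm(2z^S-1):\ S\subseteq[d],\ |S|\le\beta\}\subseteq\mathcal P([d]).$$

Its members take values in $\{-1,1\}$ and have coefficient mass at most $3$. The choice $S=\varnothing$ gives the two constants $\pm1$.

**Lemma 2** (Rounding to signs). *If $h\in\mathcal P([d])$ and $\|h\|_1\le1$, there is a random element $F$ of $\mathcal F$ with $\mathbb EF(z)=h(z)$ for every $z$.*

*Proof.* The unit ball of $\|\cdot\|_1$ in $\mathcal P([d])$ is the convex hull of the signed monomials $\pm z^S$. Each of these is the midpoint of $\pm(2z^S-1)$ and $\pm1$. Thus $h$ is a convex combination of members of $\mathcal F$. Use its weights as the law of $F$. $\square$

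## B Verification note

The proofs in this paper have not been machine-checked, and they use no result of CausalSmith [2026]. Theorem 1 contains every risk, unbiasedness, inclusion and rate assertion in Theorems 1 and 2 of that paper.

Those statements also record intermediate facts from the original proof. The relations $A_{|N_i|}\le A_d$, $1/2\le\rho\le1$ and $A_d/m=x/\rho$ are immediate from Section 3. The other two facts are checked below for completeness. Appendix C does not rely on these checks.

*Overlap count.* For $r\ge1$,

$$\sum_\ell\binom{|N_i\cap N_\ell|}r=\sum_{S\subseteq N_i,\,|S|=r}\#\{\ell:S\subseteq N_\ell\}\le d\binom{|N_i|}r\le d\binom dr.$$

Both sums count the pairs $(S,\ell)$ with $|S|=r$ and $S\subseteq N_i\cap N_\ell$. The inequalities follow from Assumption 2.

*The cosine-squared family.* Let $B>0$, $d\ge1$, $h_d=g_{[d]}/A_d$ and $H=\sup_{r\ge1}\|h_r\|_1$. Lemma 1 gives $1\le H\le1/\kappa$. Take any $0\le\delta\le B/(2H)$, a range that includes the original amplitude. If $|U_b|\le B/2$, the block outcomes $U_b\pm\delta h_d(z_{(b)})$ have mass at most $B$. With zero outcomes outside the blocks, the effects are $\pm\rho\delta$.

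The original priors draw the $U_b$ independently from the density $\psi^2$, where

$$\psi(u)=\sqrt{2/B}\,\cos(\pi u/B)\,\mathbf 1\{|u|\le B/2\}.$$

The function $\psi$ is Lipschitz with $\int(\psi')^2=\pi^2/B^2$, so

$$\int\{\psi(u-a)-\psi(u+a)\}^2\,du\le4\pi^2a^2/B^2.$$

The unhalved squared Hellinger distance is subadditive over products. Condition on $Z$, take $a=\delta h_d(Z_{(b)})$ in block $b$, and average using $\mathbb Eh_d^2=1/A_d$. This gives the asserted bound $4\pi^2m\delta^2/(B^2A_d)$ for the two laws of the data.

## C Proofs of the main results

### Proof of Theorem 1

**1. Classes.** The inclusion follows from $|Y_i(z)|\le\|Y_i\|_1$, and it implies $R^\star_{\ell_1}\le R^\star_\infty$. For strictness, take a single loop at unit $1$, set $Y_1=B(2z_1-1)$, and set all other outcomes to zero. Then $|Y_1|=B$ but $\|Y_1\|_1=3B$.

**2. Lower bound.** The claim is trivial if $d=0$ or $B=0$, so assume both are positive. Put

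$$t=\min\{\kappa,\sqrt x\},\qquad h=t\,g_{[d]}/A_d.$$

By Lemma 1,

$$\|h\|_1\le1,\qquad L(h)=t,\qquad\mathbb Eh^2=\frac{t^2}{A_d}\le\frac dn\le\frac1m.\tag{2}$$

Fix the block graph. Given $F_1,\dots,F_m\in\mathcal F$, let every unit of $V_b$ have outcome $\frac B3F_b(z_{(b)})$, and let the remaining units have outcome zero. This model lies in $\mathcal M_{\ell_1}$, and

$$\tau=\frac{\rho B}{3m}\sum_{b=1}^mL(F_b).$$

On these models, an estimator is a function of $Z$ and the signs $X_b=F_b(Z_{(b)})$.

Draw the $F_b$ independently of each other and of $Z$, in one of two ways.

- Under $P_0$, each $F_b$ is the constant $+1$ or $-1$ with equal probability. Then $\tau=0$ identically.
- Under $P_1$, each $F_b$ has mean $h$, as in Lemma 2. Then $\mathbb E_1\tau=\rho Bt/3\ge Bt/6$.

Given $Z$, the $X_b$ are independent signs, with mean $0$ under $P_0$ and mean $h(Z_{(b)})$ under $P_1$. The law of a sign is determined by its mean, so the likelihood ratio of $(Z,X)$ is

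$$\Lambda=\prod_{b=1}^m\big(1+X_bh(Z_{(b)})\big).$$

Under $P_0$ the factors are independent, and $X_b$ is a fair sign independent of $Z$. By (2),

$$\mathbb E_0\Lambda^2=(1+\mathbb Eh^2)^m\le e.$$

Let $T$ have worst-case risk $R<\infty$ on $\mathcal M_{\ell_1}$. Averaging over the two priors gives $\mathbb E_0T^2\le R$ and $\mathbb E_1(T-\tau)^2\le R$. By Cauchy–Schwarz,

$$\frac{Bt}6\le\mathbb E_1\tau=\mathbb E_1(\tau-T)+\mathbb E_0(T\Lambda)\le(1+\sqrt e)\sqrt R\le\frac83\sqrt R.$$

Hence $R\ge B^2t^2/256$, as claimed.

**3. Upper bounds.** Fix a model in $\mathcal M_\infty$ and put $W_i=Y_ig_{N_i}-L(Y_i)$. Lemma 1(a) gives $\mathbb EW_i=0$, which is unbiasedness, and

$$\mathbb EW_i^2\le B^2\,\mathbb Eg_{N_i}^2\le B^2A_d.$$

Expand $W_i=\sum_Sw_{i,S}\phi_S$. Only nonempty sets $S\subseteq N_i$ occur, and each nonempty set lies in at most $d$ neighborhoods. By (1) and Cauchy–Schwarz,

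$$\mathbb E\Big(\sum_iW_i\Big)^2=\sum_Sv^{|S|}\Big(\sum_iw_{i,S}\Big)^2\le d\sum_i\sum_Sv^{|S|}w_{i,S}^2=d\sum_i\mathbb EW_i^2\le ndB^2A_d.$$

Dividing by $n^2$ gives $\mathbb E(\widehat\tau-\tau)^2\le B^2x$.

If $|\tau|\le a$, then $|\widehat\tau_a-\tau|\le\min\{2a,|\widehat\tau-\tau|\}$. Apply this with $a=B$ on $\mathcal M_{\ell_1}$ and with $a=2B$ on $\mathcal M_\infty$.

**4. Exact SNIPE risk.** Take $Y_i\equiv B$ on the block graph, a model in both classes. Then $\tau=0$ and $\widehat\tau=(B/m)\sum_bg_{V_b}(Z)$. The $m$ scores are independent and centered, each with variance $A_d$. The risk is therefore $B^2A_d/m=B^2x$, which matches the upper bound.

**5. Binomial scale.** If $d=0$, then $x=y=0$. Otherwise write $k=k_\star$. The terms of $A_d$ with $r>k$ vanish, and the term $r=k$ is at least $\kappa^2\binom dk$. For $1\le r\le k$ we have $|\Delta_r|\le1$. We also have $\binom dr\le\binom dk\binom kr$, since every $r$-subset of $[d]$ lies in a $k$-subset. Thus

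$$\kappa^2\binom dk\le A_d\le\binom dk\sum_{r=1}^k\binom krv^{-r}\le(1+1/v)^\beta\binom dk.$$

Multiplying by $d/n$ gives part 5. The final assertion of the theorem follows from parts 2, 3 and 5. $\square$

### Proof of Theorem 2

By Theorem 1, it suffices to show $\liminf R^\star_{\ell_1}/(B^2x)\ge1$. Fix $\varepsilon\in(0,1/2)$ and write

$$h=\kappa g_{[d]}/A_d=\sum_Sh_Sz^S.$$

Lemma 1 gives $\|h\|_1\le1$, $L(h)=\kappa$ and $\mathbb Eh^2=\kappa^2/A_d$.

**1. The priors.** For $|\theta|\le\varepsilon$, draw $F$ as follows. For each $S$ and each $\sigma=\pm1$, choose $\sigma z^S$ with probability $(\varepsilon|h_S|+\sigma\theta h_S)/2$. With the remaining probability $1-\varepsilon\|h\|_1\ge1-\varepsilon$, choose a fair random constant $\pm1$. Then

$$\|F\|_1=1,\qquad\mathbb E_\theta F=\theta h,\qquad\mathbb E_\theta[L(F)^2]\le\varepsilon.$$

Take independent copies $F_1,\dots,F_m$, independent of $Z$. On the block graph, give the units of $V_b$ the outcome $BF_b(z_{(b)})$, and give the remaining units outcome zero. These models lie in $\mathcal M_{\ell_1}$, and

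$$\mathbb E_\theta\tau=\rho B\kappa\theta,\qquad\operatorname{sd}_\theta(\tau)\le\rho B\sqrt{\varepsilon/m}.$$

**2. The information.** Given $Z$, the variables $X_b=F_b(Z_{(b)})\in\{-1,0,1\}$ are independent. For a function $w$ that does not depend on $\theta$,

$$P_\theta(X_b=\pm1\mid Z)=\frac{w(Z_{(b)})\pm\theta h(Z_{(b)})}2\ge\frac{1-\varepsilon}2,\qquad P_\theta(X_b=0\mid Z)=1-w(Z_{(b)}).$$

The law of $(Z,X)$ therefore has a finite support that does not depend on $\theta$, and its probabilities are polynomials in $\theta$. Its Fisher information satisfies

$$I(\theta)=m\,\mathbb E\sum_{\sigma=\pm1}\frac{h(Z_{(1)})^2/4}{P_\theta(X_1=\sigma\mid Z)}\le\frac{m\kappa^2}{(1-\varepsilon)A_d}.$$

**3. The comparison.** Let $T$ have worst-case risk $R<\infty$ on $\mathcal M_{\ell_1}$, and put $\mu(\theta)=\mathbb E_\theta T$. Since $\mathbb E_\theta(T-\tau)^2\le R$,

$$|\mu(\theta)-\rho B\kappa\theta|\le\sqrt R,\qquad\operatorname{sd}_\theta(T)\le\sqrt R+\rho B\sqrt{\varepsilon/m}.$$

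The mean value theorem on $[-\varepsilon,\varepsilon]$ gives a point $\theta$ with $\mu'(\theta)\ge\rho B\kappa-\sqrt R/\varepsilon$. The derivative $\mu'(\theta)$ is the covariance of $T$ with the derivative of the log-likelihood, so $\mu'(\theta)\le\operatorname{sd}_\theta(T)\sqrt{I(\theta)}$.

Divide these bounds by $\kappa$, and use $m/A_d\le1/x$ and $A_d\ge d/v\ge1$. This gives

$$\rho B-\frac{\sqrt R}{\kappa\varepsilon}\le\frac{\sqrt{R/x}+\rho B\sqrt\varepsilon}{\sqrt{1-\varepsilon}}.$$

Rearranging and taking the infimum over $T$ yields

$$\sqrt{\frac{R^\star_{\ell_1}}{B^2x}}\ \ge\ \frac{\rho\,(\sqrt{1-\varepsilon}-\sqrt\varepsilon)}{1+\sqrt x/(\kappa\varepsilon)}.$$

Finally, $1-\rho<d/n\le x$. Let $x\to0$ and then $\varepsilon\to0$. $\square$
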